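# Computational limits of transductive conformal predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far the rankmax transductive conformal predictor with the Nearest Neighbour nonconformity measure can be sped up. For $k$ test objects and $q$ labels, its definition involves $q^k$ labellings. Ignoring polynomial factors, we show that time $2^k$ suffices for every $q$, and that the base 2 is optimal under the randomized Strong Exponential Time Hypothesis. For randomly permuted data sets of size $n$ with two labels, distinct distances, and vanishing noise, the p-values of individual labels can be found to within $2k^4/n$ in expected time $(1+1/e+o(1))^k$. Under the same hypothesis, the base $1+1/e$ is optimal among algorithms that always attain this accuracy. Finally, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the size of the prediction region cannot be even crudely approximated in polynomial time on IID data. All lower bounds use Euclidean data of growing dimension.

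## Contents

1. Introduction
2. Rankmax Predictors
3. Exact Computation
4. Hard Inputs
5. Randomly Permuted Data
6. Approximation
7. Comparisons
8. Conclusion

## 1 Introduction

A transductive conformal predictor (TCP) outputs a region for the labels of a whole test sequence. TCPs were introduced by Vovk[11], whose main example is the rankmax TCP based on Nearest Neighbour. He computes it by trying all labellings of the test sequence, which confines his experiments with it to $k=2$ test objects. He leaves open whether the computation can be made feasible for longer test sequences, and tentatively recommends Bonferroni predictors instead.

The goal of this paper is to find out how much of this exhaustive search is necessary. Section 2 gives the definitions and our complexity hypothesis. Section 3 replaces $q^k$ by $2^k$, and Section 4 shows that, under the hypothesis, no smaller base is possible.

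Since conformal prediction is meant for exchangeable data, worst-case bounds do not settle the question. Section 5 therefore follows the experiments in [11] and permutes the data set at random. For two labels, distinct distances, and vanishing noise, and with a small error allowed in the p-values, the best base for the expected time is exactly $1+1/e\approx1.368$ (under the same hypothesis). Section 6 shows that approximating the size of the region is NP-hard, under randomized reductions, even for typical samples from suitable IID distributions. Section 7 discusses earlier work, and Section 8 concludes.

## 2 Rankmax Predictors

There are $n=l+k$ observations, with labels in a set $\mathbf Y$ of size $q\ge2$. The first $l\ge1$ form the training sequence, and $T:=\{l+1,\dots,n\}$ indexes the test sequence. The distance $d(i,j)$ between objects $i\ne j$ is assumed positive. A *labelling* is an element $y\in\mathbf Y^T$; we extend it by the training labels. It determines the nonconformity scores

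$$\alpha_i(y):=\frac{\min_{j\ne i:\,y_j=y_i}d(i,j)}{\min_{j:\,y_j\ne y_i}d(i,j)},\qquad i=1,\dots,n,$$

where $\min\emptyset:=\infty$. Set $\tau(y):=\max_{j\in T}\alpha_j(y)$. Let $m(y)$ be the number of observations with $\alpha_i(y)\ge\tau(y)$, and let $M(y)$ be the number of training observations among them, so that

$$M(y)+1\le m(y)\le M(y)+k.$$

The *rankmax TCP* (Vovk[11], formula (10)) has p-values

$$p(y):=g(m(y)),\qquad g(m):=1-\binom{n-m}{k}\Big/\binom nk,$$

and prediction regions $\Gamma^\epsilon:=\{y\mid p(y)>\epsilon\}$.

The number $g(m)$ is the probability that a random $k$-subset of $\{1,\dots,n\}$ meets $\{1,\dots,m\}$. Therefore,

$$\max(m/n,\,1-e^{-km/n})\le g(m)\le km/n.\tag{1}$$

The increment $g(m+1)-g(m)$ is the probability that the subset contains $m+1$ and misses $\{1,\dots,m\}$. Therefore, it is nonnegative and

$$\frac kn\Bigl(1-\frac{km}{n}\Bigr)\le g(m+1)-g(m)\le\frac kn.\tag{2}$$

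The *marginal p-values* $p_j(c):=\max\{p(y)\mid y_j=c\}$ tell us which labels remain possible for each test object. Efficiency is measured in [11] by how often the region is *multiple*, $|\Gamma^\epsilon|>1$. This happens if and only if $p^{(2)}>\epsilon$, where $p^{(2)}$ is the second largest of the $q^k$ p-values. For $\mathbf Y=\{0,1\}$,

$$p^{(2)}=\max_{j\in T}\min(p_j(0),p_j(1)).\tag{3}$$

An *input* consists of a list of $\mathbf Y$, the training labels, and the squared distances, which are rational. It is *Euclidean* if the distances are those between points of a Euclidean space of some dimension. It is *generic* if different pairs of objects have different distances. The notation $O^*$ hides factors polynomial in the length of the input.

In the problem Max-$w$-SAT we are given $C$ clauses, each with at most $w$ literals, in $N$ Boolean variables, and a number $U\in\{1,\dots,C\}$. The question is whether some assignment satisfies at least $U$ clauses.

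**Hypothesis H.** For every $\kappa>0$ there is $w$ such that no bounded-error randomized algorithm solves Max-$w$-SAT in time $O^*(2^{(1-\kappa)N})$.

This follows from the randomized form of the Strong Exponential Time Hypothesis (Impagliazzo and Paturi[8]), which makes the same claim for $U=C$. We always add an unused variable, so that an instance with answer "yes" has at least two solutions.

## 3 Exact Computation

The scores in one class do not depend on how the remaining objects are divided among the other classes. This allows us to use the inclusion–exclusion method of Björklund et al.[3].

**Theorem 1.** *The size of $\Gamma^\epsilon$ for all $\epsilon$, and all marginal p-values, can be computed exactly in time $O^*(2^k)$, uniformly in $q$.*

*Proof.* For $c\in\mathbf Y$ and $S\subseteq T$, let $I(c,S)$ consist of $S$ and the training observations labelled $c$. If $S$ is the set of test objects labelled $c$, the scores in $I(c,S)$ depend only on $c$ and $S$.

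Every score is $0$, $\infty$, or one of at most $n^3$ ratios of distances. Fix such a value $\tau$, and let $u,v$ be indeterminates. Set

$$f_c(S):=u^{|\{i\in I(c,S)\,\mid\,\alpha_i\ge\tau\}|}$$

if $\alpha_j\le\tau$ for all $j\in S$, and $f_c(S):=0$ otherwise. Then $\sum_y\prod_c f_c(\{j\in T\mid y_j=c\})$ is the coefficient of $v^k$ in

$$\sum_{X\subseteq T}(-1)^{k-|X|}\prod_{c\in\mathbf Y}\sum_{S\subseteq X}f_c(S)v^{|S|}.$$

Indeed, the alternating sum retains the families $(S_c)$ that cover $T$, and a cover of total size $k$ is a partition. For each $c$, all the inner sums are found with $k2^k$ additions, by summing over one coordinate at a time. All degrees and bit lengths are polynomial.

Repeat the computation with "$\alpha_j<\tau$" in place of "$\alpha_j\le\tau$", and subtract. The coefficient of $u^m$ is now the number of labellings with $\tau(y)=\tau$ and $m(y)=m$. Summing over $\tau$ counts the labellings with each p-value. To impose $y_j=c$, set $f_{c'}(S):=0$ whenever $c'\ne c$ and $j\in S$. □

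**Remark.** The p-value of the semi-Bonferroni predictor of [11] is $\min(1,k(M(y)+1)/(l+1))$. Counting only training observations in the exponent of $u$ proves Theorem 1 for that predictor as well.

## 4 Hard Inputs

**Theorem 2.** *Assume H, and fix a rational $\epsilon\in(0,1)$ and $\delta\in(0,1)$. No algorithm decides in time $O^*((2-\delta)^k)$ whether $\Gamma^\epsilon$ is multiple, for either of the following classes of inputs:*

- *(a) Euclidean inputs with $q$ labels, for any fixed $q\ge2$;*
- *(b) generic Euclidean inputs with $q$ labels, for any fixed $q\ge q_0(\delta)$.*

The proof of part (a) uses ties between distances, and part (b) shows that the base in Theorem 1 remains optimal without them. We first develop a construction that will serve for all our lower bounds.

### Levels and networks

Suppose each unordered pair of observations is given a *level* $h(i,j)\in\{0,\dots,H\}$. The *margin* of an observation is its smallest level to another observation with the same label, minus its smallest level to an observation with a different label.

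**Lemma 1.** *In time polynomial in $n$ and $H$ one can construct:*

- *(a) Euclidean distances that are a strictly increasing function of the levels;*
- *(b) generic Euclidean distances for which a larger level gives a larger distance and, for every subset of the observations and every choice of labels, a larger finite margin gives a larger score.*

*Proof.* Set $\theta:=1/(10n(H+1)^2)$ and

$$d(i,j)^2:=2+2\theta\,(h(i,j)+\xi_{ij}).$$

Here $\xi_{ij}=0$ for (a), and the $\xi_{ij}$ are distinct multiples of $1/(10n^2)$ in $[0,1/10]$ for (b). The symmetric matrix with unit diagonal and off-diagonal entries $-\theta(h(i,j)+\xi_{ij})$ is diagonally dominant. Hence it is a Gram matrix, and its vectors have the stated distances.

Since $x-x^2/2\le\ln(1+x)\le x$ for $x\ge0$, the number $\theta^{-1}\ln(d(i,j)^2/2)$ is within $1/10$ of $h(i,j)$. So $\theta^{-1}\ln\alpha_i^2$ is within $1/5$ of the margin, which is an integer. □

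A *network* is a finite acyclic digraph whose vertices are called *types*. Each type $v$ has a *list* $L(v)\subseteq\mathbf Y$ and a *primary label* $\pi(v)\in L(v)$. A data set on the network has three kinds of observations:

- *anchors*, with arbitrary true labels;
- *nodes*, each having a type $v$ and true label $\pi(v)$;
- *monitors*, each described by a pair $(c,B)$, where $c$ is its true label and $B$ is a set of types.

Given a labelling $y$, a node of type $v$ labelled $c$ is *supported* if $c\in L(v)$ or some node whose type is an out-neighbour of $v$ is labelled $c$. A training monitor $(c,B)$ is *active* if no node with type in $B$ is labelled $c$. Let $a(y)$ be the number of active training monitors.

**Lemma 2.** *A data set on a network can be given, in polynomial time, generic Euclidean distances with the following properties. For each node or anchor, the other anchors with its true label are nearer than all remaining observations. Moreover, consider any input formed from distinct observations of the data set, with no test anchors and at least two training anchors of each label. For every labelling $y$:*

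- *(i) if some test node is unsupported, then $M(y)=0$;*
- *(ii) if some test node has a non-primary label, then $M(y)\le a(y)$;*
- *(iii) if all test nodes are supported and no test monitor has its true label, then $M(y)\ge a(y)$.*

*Proof.* Choose heights $r(v)\in\{3,6,9,\dots\}$ that strictly decrease along arcs, and set $R:=3+\max_v r(v)$. Apply Lemma 1(b) to the following levels.

| Pair | Level |
|---|---|
| two anchors with the same label | $0$ |
| node of type $v$; anchor labelled $\pi(v)$ | $r(v)$ |
| node of type $v$; anchor with label in $L(v)\setminus\{\pi(v)\}$, or node whose type is an out-neighbour of $v$ | $r(v)+1$ |
| monitor $(c,B)$; node with type in $B$, or anchor not labelled $c$ | $R$ |
| monitor $(c,B)$; anchor labelled $c$ | $R+2$ |
| any other pair | $R+3$ |

The claim about nearest neighbours is immediate, and anchors have negative margins.

For a node of type $v$, all levels other than those in its own two rows are at least $r(v)+3$. So its margin is negative if its label is primary, equal to 1 if it is supported with a non-primary label, and at least 3 if it is unsupported.

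A training monitor has margin 2 if active and 0 otherwise. A monitor with a false label has margin at most 0.

Thus active monitors have margin 2, and all other training observations have margin at most 0. The largest test margin is at least 3 in case (i), at least 1 in case (ii), and at most 1 in case (iii). □

### Proof of Theorem 2

Choose $s$ so large that $b:=\lfloor\log_2\binom{2s}{s}\rfloor$ satisfies $(2-\delta)^{2s+1}\le2^{b-1}$. Call the $s$-subsets of $\{1,\dots,2s\}$ *codes*, and fix a surjection from the codes onto $\{0,1\}^b$. (Such encodings are standard: cf. Cygan et al.[6].)

Split the variables of a Max-$w$-SAT instance into $G:=\lceil N/b\rceil$ blocks of size at most $b$. A *pattern* of a clause is a choice of a code $A_t$ for each block $t$ that the clause involves. A pattern either satisfies or falsifies its clause, and each clause has a bounded number of patterns.

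In both parts we construct an input of polynomial size $n_0$, with $k\le(2s+1)G$, and a polynomially bounded integer $\Lambda\ge1$. They will have this property:

($*$) After adding any number $z$ of special training observations, called *ballast*, and any number of training anchors, the answer is "yes" if and only if at least two labellings have $m(y)\ge\Lambda+z$.

*Part (a).* Here we use Lemma 1(a) directly. The test objects are the pairs $(t,x)$ with $t\le G$ and $x\le2s$. The training sequence has two anchors for each of the labels 0 and 1, and some *checkers* $(c,B)$, with label $c\in\{0,1\}$ and $B\subseteq T$. The levels are:

- 0 between anchors with the same label;
- 1 between a test object and an anchor;
- 2 between a checker $(c,B)$ and a member of $B$ or an anchor labelled $c$;
- 2 between a ballast observation (labelled 0) and an anchor;
- 3 for all other pairs.

No training score exceeds 1. A test label outside $\{0,1\}$ has score above 1, and so gives $m(y)\le k$. For $y\in\{0,1\}^T$, test objects and ballast have score exactly 1, and anchors have smaller scores. A checker $(c,B)$ has score 1 precisely when $y$ is not identically $c$ on $B$. So $m(y)$ is $k+z$ plus the number of such checkers.

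For each pair $B$ of test objects in the same block, include $C+1$ copies of both $(0,B)$ and $(1,B)$. Their contribution attains its maximum $V$ precisely when the ones in every block form a code. Otherwise it is at most $V-C-1$.

For each falsifying pattern $(A_t)$ of each clause, include the checker $(0,\{(t,x)\mid x\notin A_t\})$, where $t$ ranges over the blocks involved. Let $V'$ be the number of these checkers. When the ones form codes, these checkers contribute $V'$ minus the number of falsified clauses. Hence ($*$) holds for $\Lambda:=k+V+V'-C+U>k$.

*Part (b).* Let the labels include 0 and all $Q:=\binom{2s}{s}$ codes. Use a network without arcs. Block $t$ has types $(t,x)$, $x\le2s$, with lists $\{0\}\cup\{A\mid x\in A\}$, and one further type whose list consists of all codes. Primary labels are arbitrary. The test sequence consists of one node of each type. The training sequence consists of two anchors of each label and the following monitors:

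- $k$ copies of $(0,\{(t,x)\mid x\in A_t\})$ for each satisfying pattern $(A_t)$ of each clause;
- $kW$ copies of $(A,\text{all types of block }t)$ for each code $A$ and block $t$, where $W$ exceeds the total number of satisfying patterns.

Ballast consists of monitors $(0,\emptyset)$, which are always active.

If all nodes are supported, each block uses at least one code as a label. Using a second code loses more active monitors than all the patterns can provide. Suppose each block $t$ uses just one code $A_t$. Then a pattern $(A'_t)$ can be active only if $A'_t\subseteq A_t$, that is, $A'_t=A_t$, for each block involved. Such a pattern is active when all $(t,x)$ with $x\in A_t$ are labelled $A_t$.

Set $\Lambda:=k(WG(Q-1)+U)+1$. If the answer is "yes", two supported labellings have $a(y)\ge\Lambda-1+z$. If it is "no", all supported labellings have $a(y)\le\Lambda-1-k+z$. Lemma 2 gives ($*$), since (ii) omits only the one labelling in which all labels are primary.

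*Adjusting to $\epsilon$.* Let $n:=\lceil k(n_0+\Lambda)/(\epsilon(1-\epsilon))\rceil$, and let $m_0$ be the least integer with $g(m_0)>\epsilon$. By (1), $\epsilon n/k<m_0\le\epsilon n+1$. So $z:=m_0-\Lambda$ satisfies $z\ge0$ and $n_0+z\le n$. Add $z$ ballast observations, and then anchors until the size is $n$.

By ($*$), $\Gamma^\epsilon$ is multiple if and only if the answer is "yes". An algorithm with running time $O^*((2-\delta)^k)$ would solve Max-$w$-SAT in time $O^*(2^{(b-1)G})=O^*(2^{(1-1/b)N})$. As $b$ does not depend on $w$, this contradicts H. □

## 5 Randomly Permuted Data

In this section $\mathbf Y=\{0,1\}$. A fixed generic data set of size $n$ is permuted uniformly at random, and the last $k$ labels are hidden. Expectations refer to this permutation. An observation is *noisy* if one of its $k$ nearest neighbours in the data set has a different true label. The *noise* of the data set is the fraction of noisy observations.

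**Theorem 3.** *There is a deterministic algorithm that computes all marginal p-values to within $2k^4/n$ on every generic input with two labels. For every $\delta>0$ there is $\eta>0$ such that its expected running time is $O^*((1+1/e+\delta)^k)$ on every generic data set with noise at most $\eta$.*

By (3), the algorithm also finds $p^{(2)}$ to within $2k^4/n$. Its base cannot be improved even for this easier task.

**Theorem 4.** *Assume H, and let $0<\delta<1/e$. Suppose an algorithm computes $p^{(2)}$ to within $2k^4/n$ on every generic Euclidean input with two labels. Then its expected running time is not $O^*((1+1/e-\delta)^k)$ on the class of generic Euclidean data sets with noise at most $1/k$.*

The constant comes from counting chains of false labels in which each label lends plausibility to the previous one.

### Path systems

A *path system* in a digraph is a possibly empty family of vertex-disjoint directed paths, subject to one condition: each vertex that is not last in its path has exactly one out-neighbour in the union of the paths. Single vertices count as paths.

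A system is determined by its vertex set and its last vertices. Deleting a last vertex leaves a path system. So the systems with at most $r$ paths can be listed by depth-first search, building the paths in the order of their first vertices, in polynomial time per system.

**Lemma 3.** *Let $T$ be a random $k$-subset of the vertices of a digraph with $n\ge k^2+k$ vertices, and let $0<r\le k$. The expected number of path systems inside $T$ with at most $r$ paths is at most $e^2\sqrt k\,(ek/r)^{2r}(1+1/e)^k$.*

*Proof.* Consider systems with $a$ paths and $a+s\le k$ vertices. There are at most $n^a/a!$ choices of the first vertices and at most $\binom ka\le k^a/a!$ choices of the lengths.

Choose the other $s$ vertices one at a time, path by path. Each must be an out-neighbour of its predecessor, and must not be an out-neighbour of any vertex whose successor was chosen earlier. So along each branch of this process the sets of options are disjoint, and their sizes sum to at most $n$. Such a process has at most $(n/s)^s$ outcomes (read as 1 for $s=0$). This follows by induction from the inequality of arithmetic and geometric means,

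$$x\Bigl(\frac{n-x}{s-1}\Bigr)^{s-1}\le\Bigl(\frac ns\Bigr)^s,$$

and is the counting argument of Pippenger and Golumbic[10].

A given system lies in $T$ with probability at most $k^a\,s!\binom ks/(n-k)^{a+s}$. Also $(n/(n-k))^k\le e$ and $s!/s^s\le e\sqrt k\,e^{-s}$. So the expectation is at most

$$e^2\sqrt k\,\sum_{a\le r}\Bigl(\frac{k^a}{a!}\Bigr)^2\sum_{s=0}^k\binom ks e^{-s}.$$

It remains to use $\sum_{a\le r}k^a/a!\le(k/r)^r\sum_a r^a/a!=(ek/r)^r$. □

### Proof of Theorem 3

We may assume $n\ge2k^4$, since otherwise the answer 0 is accurate enough.

Let $\rho_i$ be the distance from $i$ to its nearest neighbour. Then

$$\max(\alpha_i(y),1)=\rho_i^{-1}\min_{j\ne i:\,y_j=y_i}d(i,j).\tag{4}$$

For $\tau>1$, set $\mathcal N_\tau(i):=\{j\ne i\mid d(i,j)\le\tau\rho_i\}$. A *witness* for $i$ is a member of $\mathcal N_\tau(i)$ with the same label as $i$. For finite $\tau$, (4) shows that $\alpha_i\le\tau$ if and only if $i$ has a witness.

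The *default label* $y_j^\circ$ of $j\in T$ is the label of its nearest training object. Let $K(j)$ be the set of training observations labelled $y_j^\circ$ that are closer to $j$ than to any other training observation with that label. To compute $p_{j_0}(0)$ and $p_{j_0}(1)$, let $X$ consist of:

- the test object $j_0$;
- all $j\in T$ with $|K(j)|>k^2$;
- all $j\in T$ such that some other test object is closer to $j$ than to every training object.

Set $T':=T\setminus X$. The nearest neighbour of any test object lies outside $T'$. Let $D_\tau$ be the digraph on $T'$ with an arc from $i$ to $j$ when $j\in\mathcal N_\tau(i)$ and $y_i^\circ=y_j^\circ$.

*The algorithm.* For each labelling of $X$, generate the following candidate labellings.

- Give each $j\in T'$ the label of its nearest neighbour.
- For each $\tau>1$ that equals $\infty$ or some ratio $d(i,j)/\rho_i$:
  - form the *base labelling*, in which $j\in T'$ gets the label $y_j^\circ$ if some member of $\mathcal N_\tau(j)\setminus T'$ has that label, and gets the opposite label otherwise (in the latter case $j$ is *forced*);
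  - for each path system in $D_\tau$ with at most $2|X|$ paths, take the base labelling flipped on the vertices of the system.

Output the largest p-value of a candidate with $y_{j_0}=c$ as the estimate of $p_{j_0}(c)$. Do this for every $j_0$. Run exhaustive search in parallel, and stop when either procedure finishes.

*Accuracy.* If $j$ is forced, its nearest training object is not in $\mathcal N_\tau(j)$, and so $\emptyset\ne\mathcal N_\tau(j)\subseteq X$. Two facts follow. Every $j\in T'$ that has its base label has a witness outside $T'$. A forced $j$ can have a witness only if it has its base label.

Take any labelling $y$, set $\tau:=\tau(y)$, and label $X$ as $y$ does. Genericity gives $\tau\ne1$. If $\tau<1$, every test object has the label of its nearest neighbour, so $y$ is itself a candidate. If $\tau>1$, we claim that some candidate $y'$ satisfies

$$\tau(y')\le\tau,\qquad y'_j\ne y_j\ \Longrightarrow\ j\in T'\text{ and }y'_j=y_j^\circ.\tag{5}$$

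For $\tau=\infty$, the base labelling will do. For finite $\tau$, the labelling $y$ is the base labelling flipped on a set of unforced objects, and all test objects have witnesses. Let $S$ be a minimal subset of this set whose flipping still gives all test objects witnesses, and let $y'$ be the resulting labelling. Then (5) holds, and it remains to show that $y'$ is a candidate.

Let $\emptyset\ne S'\subseteq S$. By minimality, flipping $S'$ back leaves some test object $j$ without a witness. Members of $T'$ with base labels always have witnesses. Hence $j\in(X\cup S)\setminus S'$, and all witnesses of $j$ under $y'$ lie in $S'$.

Taking $S'=\{v\}$, we obtain for each $v\in S$ an object $f(v)\in X\cup S$ whose only witness is $v$. The map $f$ is injective. So the arcs $f(v)\to v$ partition $X\cup S$ into $|X|$ paths starting in $X$ and some cycles inside $S$.

Now take $S'$ to be one of these cycles. The corresponding $j$ lies outside the cycle and has all its witnesses in it. Therefore $j$ is not of the form $f(v)$, and it is the last vertex of one of the paths. Different cycles give different $j$, so there are at most $|X|$ cycles.

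Deleting $X$ and cutting each cycle partitions $S$ into at most $2|X|$ paths. For a member of $S$, its witnesses in $S$ are exactly its out-neighbours in $D_\tau$ that lie in $S$. So these paths form a path system in $D_\tau$, which proves the claim.

Suppose a training observation $i$ has $\alpha_i(y)\ge\tau>\alpha_i(y')$. By (4) and (5), $i\in K(j)$ for some $j\in T'$. There are at most $k^3$ such $i$. Hence $M(y')\ge M(y)-k^3$ and $m(y')\ge m(y)-2k^3$. By (2), $p(y')\ge p(y)-2k^4/n$. Since $y'_{j_0}=y_{j_0}$, the algorithm has the required accuracy.

*Running time.* Say that $i$ *watches* $j$ if $j$ is one of the $k$ nearest neighbours of $i$, or one of the $k$ nearest among those with the same true label as $i$. An observation is *popular* if more than $k^2$ observations watch it. At most $2n/k$ observations are popular. Join $i$ and $j$ by an edge whenever $i$ watches $j$ and $j$ is not popular. This graph has maximum degree at most $3k^2$, and it does not depend on the permutation.

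Let $j\in T$ be neither noisy nor popular. Its nearest training object is among its $k$ nearest neighbours, so $y_j^\circ$ is its true label. Every member of $K(j)$ then watches $j$, and so $|K(j)|\le k^2$. If $j\in X\setminus\{j_0\}$, another test object must therefore watch $j$, and so $j$ is joined to a member of $T$.

Fix $\gamma\in(0,1/7)$, and set $r:=\gamma k$ and $\eta:=4^{-1/\gamma}/2$. We may assume that $k$ is large, since exhaustive search handles bounded $k$. We exclude two events.

The first is that $T$ has more than $r$ noisy or popular members. Its probability is at most $2^k(\eta+2/k)^r\le2^{-k}$.

The second is that more than $r$ members of $T$ are joined to other members of $T$. In this case, reading the test sequence either forwards or backwards, at least $r/2$ of its members are joined to earlier ones. At each step this has conditional probability at most $3k^3/(n-k)\le3/k$. So the event has probability at most $2^{k+1}(3/k)^{r/2}\le2^{-k}$.

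Because of the parallel exhaustive search, these two events contribute $O^*(1)$ to the expected time.

Outside them, $|X|\le3r$. Define $D_\tau^*$ in the same way as $D_\tau$, but on the whole data set and with true labels in place of default labels. Neither $D^*_\tau$ nor the set of at most $n^2+1$ thresholds depends on the permutation.

Deleting the noisy vertices from a path system in $D_\tau$ with at most $6r$ paths gives a path system in $D_\tau^*$, inside $T$, with at most $7r$ paths. Each of the latter arises from at most $2^r(ek/(6r))^{6r}$ systems, since it suffices to specify the deleted vertices and the last vertices. There are at most $2^{3r}$ labellings of $X$. By Lemma 3, the expected time is $O^*(c_\gamma^k(1+1/e)^k)$, where

$$c_\gamma:=2^{4\gamma}\Bigl(\frac e{6\gamma}\Bigr)^{6\gamma}\Bigl(\frac e{7\gamma}\Bigr)^{14\gamma}.$$

Finally, $c_\gamma\to1$ as $\gamma\to0$. □

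### Proof of Theorem 4

We need an encoding of assignments that works for a random test set. Given $u$ and $r$, a *cell* is a pair consisting of a *layer* in $\{1,\dots,r\}$ and a *tag* in $\{1,\dots,u^2\}$. A *transversal* is a choice of one cell in each layer. Given a map $\phi$ from transversals to $\{0,1\}^b$, a set of $u$ distinct cells is *good* if $\phi$ maps the transversals contained in it onto $\{0,1\}^b$.

**Lemma 4.** *For every large enough $u$ there are $r,b\ge1$ and $\phi$ such that $u$ independent uniformly random cells form a good set with a probability $\beta$ satisfying*

$$2^b\beta\ge\frac{(1+1/e)^u}{8(u+1)^3}.$$

*Proof.* Let $Z$ be the product, over the layers, of the number of random cells falling in the layer. Then

$$\mathbb E Z=\binom ur\frac{r!}{r^r}\ge\binom ur e^{-r}.$$

For large $u$, some $r\ge1$ makes this at least $(1+1/e)^u/(u+1)$. Since $Z$ is an integer and $Z\le2^u$, we have $Z\le\sum_{t=0}^u2^t\mathbf 1_{\{Z\ge2^t\}}$. So some $t\le u$ satisfies

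$$2^t\,\mathbb P(Z\ge2^t)\ge(1+1/e)^u/(u+1)^2.$$

Set $b:=t-\lceil\log_2(u+1)\rceil$, which is positive for large $u$.

The tags are independent of the layers, and are all different with probability at least $1/2$. If they are, and $Z\ge2^t$, the set contains at least $2^t$ transversals. A uniformly random $\phi$ then misses some value with probability at most $2^b\exp(-2^{t-b})\le2^ue^{-u-1}\le1/2$. So some $\phi$ has $\beta\ge\mathbb P(Z\ge2^t)/4$. It remains to note that $2^b\ge2^t/(2(u+1))$. □

Suppose there is an algorithm as in Theorem 4 with expected time $O^*(c^k)$, where $c:=1+1/e-\delta$. By Lemma 4, we can fix $u$ so large that

$$3u\,c^u/\beta\le2^{b-1}.\tag{6}$$

*The data set.* Split the variables of a Max-$w$-SAT instance into $G:=\lceil N/b\rceil$ blocks of size at most $b$, and set $k:=Gu+1$. The types of the network are a source $\sigma$ and, for each block, a copy of the set of cells. Arrange all $Gr$ layers in a row. Draw arcs from $\sigma$ to all types of the first layer, and from all types of each layer to all types of the next. All primary labels are 0. The lists are $\{0,1\}$ in the last layer and $\{0\}$ elsewhere.

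A pattern of a clause is now a choice of a transversal in each block involved, decoded by $\phi$. For each satisfying pattern of each clause, include $W:=10k^3$ monitors $(1,B)$, where $B$ consists of the types in those blocks that are not in the pattern. Let $\Lambda$ be the total number of these monitors. Add $\Lambda$ monitors $(0,\{\sigma\})$, one node of type $\sigma$, and $k+1$ anchors of each label.

Finally, add $H$ nodes for each block, equally many of each of its types. Choose $H$ polynomially bounded but so large that

$$GH\ge\Bigl(1-\frac1{2k}\Bigr)n,\qquad \Lambda+WU\le\frac n{2k}.$$

Apply Lemma 2. Only monitors can be noisy, so the noise is at most $1/k$.

*A hard event.* Let $E$ be the event that the test set consists of the source node and, in each block, $u$ nodes whose types form a good set. Each block has $\beta H^u/u!$ such sets of nodes. Also

$$\binom nk\le n\Bigl(\frac{en}{Gu}\Bigr)^{Gu}\le2n\Bigl(\frac{eH}{u}\Bigr)^{Gu}.$$

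Using $u!\le3u(u/e)^u$, we obtain

$$\mathbb P(E)\ge\frac1{2n}\Bigl(\frac\beta{3u}\Bigr)^G.\tag{7}$$

Suppose $E$ occurs. If the source is labelled 0, then $a(y)\le\Lambda$. If it is labelled 1 and all nodes are supported, every layer has a node labelled 1. Selecting one such node per layer determines an assignment. An active pattern must agree with the selection, so $a(y)$ is at most $\Lambda$ plus $W$ times the number of satisfied clauses. By goodness, every assignment attains this bound: label the source and one suitable transversal in each block with 1, and all other test nodes with 0.

By Lemma 2, $p^{(2)}\ge g(\Lambda+WU)$ if the answer is "yes". If it is "no", all labellings except possibly the all-zero one have p-value at most $g(\Lambda+W(U-1)+k)$, and so this bounds $p^{(2)}$. By (2), the two bounds differ by at least $(W-k)k/(2n)>4k^4/n$. So on $E$ the algorithm's output determines the answer.

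*The reduction.* Sample the permutation conditionally on $E$. This takes expected polynomial time: sample a good set of nodes in each block separately, by rejection, and then order the training and test sets at random. Run the algorithm on the result. By (6) and (7), its expected time is at most

$$O^*(c^k)/\mathbb P(E)=O^*\bigl((3uc^u/\beta)^G\bigr)=O^*(2^{(1-1/b)N}).$$

Truncating the computation gives a bounded-error algorithm, by Markov's inequality. As $b$ does not depend on $w$, this contradicts H. □

## 6 Approximation

Theorem 4 relies on rare test sets and small differences between p-values. If we only wish to exclude polynomial time, neither is needed.

**Theorem 5.** *Fix $\epsilon\in(0,1/2)$ and $\gamma\in(0,1)$. From a 3-CNF formula $F$ one can compute in polynomial time a number $k\ge|F|$, polynomial in the length $|F|$, and a probability distribution on a generic Euclidean data set with two labels, with the following property. Draw $l:=k^4$ training and $k$ test observations independently from this distribution. With probability tending to 1 as $|F|\to\infty$, they are distinct and there is $J\subseteq T$ with $|J|\ge k-k^\gamma$ such that:*

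- *if $F$ is unsatisfiable, every member of $\Gamma^\epsilon$ gives the true labels to all of $J$;*
- *if $F$ is satisfiable, each of the $2^{|J|}$ labellings of $J$ extends to a member of $\Gamma^{1-\epsilon}$.*

*Proof.* Choose an integer $\lambda$ with $e^{-\lambda/4}<\epsilon$, and set $\zeta:=\epsilon/(4\lambda)$. We use the PCP theorem (Arora et al.[1]), with the verifier repeated a constant number of times. It gives a constant $w$ and a polynomial-time map from $F$ to $C$ constraints on $N$ Boolean variables, each involving at most $w$ variables. If $F$ is satisfiable, some assignment satisfies all the constraints. Otherwise, every assignment satisfies at most $\zeta C$ of them.

Adding unused variables, assume that $N$ is large and $N\ge\max(C,|F|)$. Set $k:=N^{\lceil3/\gamma\rceil}$.

Use a layered network with a source $\sigma$, with arcs, lists, and primary labels as in the proof of Theorem 4. This time there are $N$ layers, and layer $t$ has two types, $(t,0)$ and $(t,1)$. For each constraint and each assignment $(x_t)$ to its variables that satisfies it, introduce a separate kind of monitor $(1,\{(t,1-x_t)\})$, where $t$ ranges over those variables. Assign probability:

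- $N/k$ to each type $(t,x)$;
- $\lambda/(kC)$ to each of the at most $2^wC$ kinds of monitor;
- $1/k^2$ to the anchors of each label;
- the remainder to the type $\sigma$.

Spread each of these probabilities uniformly over $k^9$ observations, and apply Lemma 2.

Let $J$ be the set of test nodes of type $\sigma$, and set $\mu:=\lambda l/(kC)$. The following all hold with probability tending to 1.

- By union bounds, no observation is repeated, no test observation is an anchor, and every type $(t,x)$ occurs in the test sequence.
- By Markov's inequality, $k-|J|\le N^3\le k^\gamma$.
- By Chebyshev's inequality, the training sequence has at least two anchors of each label, and between $\mu/2$ and $2\mu$ monitors of each kind.

Suppose $F$ is unsatisfiable and $y$ gives the false label 1 to a member of $J$. If some test node is unsupported, $M(y)=0$. Otherwise every layer has a node labelled 1, and selecting one per layer determines an assignment. Every active monitor agrees with this assignment, so at most $\zeta C$ kinds are active. In both cases, Lemma 2 and (1) give

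$$p(y)\le(2\zeta C\mu+k)\,k/n\le\epsilon/2+k^{-2}\le\epsilon.$$

Suppose $F$ is satisfiable, and let $(x_t)$ satisfy all the constraints. Give the label 1 to one test node of each type $(t,x_t)$, label $J$ arbitrarily, and give 0 to all other test objects. Lemma 2(iii) gives $M(y)\ge C\mu/2=\lambda l/(2k)$. By (1), $p(y)\ge1-e^{-\lambda/4}>1-\epsilon$. □

The *rate* $k^{-1}\log_2\max(|\Gamma^\epsilon|,1)$ of a binary region lies in $[0,1]$, so the constant $1/2$ always estimates it to within $1/2$. In general, an efficient algorithm can do no better.

**Corollary 1.** *Fix any significance level and any $\delta>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm estimates the rate to within $1/2-\delta$, with probability at least $2/3$, for all $l$, $k$, and IID Euclidean data with two labels. This holds even if every answer is accepted on samples with repeated objects.*

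*Proof.* Apply Theorem 5 with $\gamma=1/2$ and with $\epsilon$ so small that the significance level lies in $[\epsilon,1-\epsilon]$. With probability tending to 1, the rate is at least $1-k^{-1/2}$ if $F$ is satisfiable and at most $k^{-1/2}$ otherwise. □

**Remark.** On these samples no training node is labelled 1. So when a member of $J$ is tested alone, its false label gets the conformal p-value $1/(l+1)$. At any fixed significance level and for large $k$, the Bonferroni region thus has at most $2^{k^\gamma}$ elements. For satisfiable $F$, the TCP's region is exponentially larger.

## 7 Comparisons

Fast exact algorithms for conformal prediction have mostly treated one test object at a time. Cherubin et al.[4] obtain polynomial savings for nearest neighbour and other nonconformity measures. Such savings apply to Bonferroni predictors, but do not remove the search over joint labellings. Lee et al.[9] point to the cost of that search as an obstacle to using full conformal methods for batches.

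Gazin et al.[7] study batches in the split setting, where scores do not depend on the postulated labels of other test objects. They give a polynomial-time shortcut for bounds on class counts, and ask for efficient approximations to the region itself. Our lower bounds depend on the interaction between postulated labels, and do not apply to their setting. Behboodi et al.[2] bound the growth rate of the expected size of transductive regions in terms of conditional entropy. Their bounds are informational, whereas Corollary 1 is computational.

The closest hardness result known to us is in Vovk et al.[12]. It says that choosing an optimal conformity measure for a deterministic idealised conformal predictor is NP-hard. Here the measure is fixed, and the difficulty lies in evaluating the predictor. We know of no earlier computational lower bound for TCPs, and no earlier exact algorithm for this TCP with base below $q$.

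Theorem 1 is an application of the method of [3]. The bound $(n/s)^s$ in Lemma 3 follows [10], and was used for induced directed paths by Choi et al.[5], Lemma 14. The new steps in Section 5 are the reduction of p-values to path systems and the matching lower bound.

## 8 Conclusion

For the rankmax TCP based on Nearest Neighbour, exhaustive search is exponentially wasteful as soon as there are three labels. Under Hypothesis H, however, exponential dependence on $k$ cannot be avoided. The optimal base is 2 for exact computation in the worst case, and $1+1/e$ for the expected time in the binary low-noise setting of Section 5. This gives a theoretical basis for the computational part of Vovk's recommendation of Bonferroni predictors.

The results are asymptotic. We have not optimized the polynomial factors, and Theorem 3 is informative only when $n$ is much larger than $k^4$. Our hard data sets have growing dimension, and the complexity in fixed dimension remains open. So do the worst-case base for generic inputs with two labels, and the base for randomly permuted data with more labels or substantial noise.
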